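# Convex Envelopes of Quadratic Functions with Few Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many second-order cone constraints are needed in an exact extended formulation of the convex envelope of a quadratic function over a polytope, when linear constraints are not counted. For the bilinear function $xy$ over any convex polygon, we give an explicit formulation of linear size with two three-dimensional cones, and we show that some triangles require two. In any fixed dimension, for every polytope with $m$ facets and all quadratic forms outside a proper algebraic subset, $O(\log m)$ three-dimensional cones suffice. For integer data, the number of accompanying linear inequalities is polynomial in $m$ and the bit length. The order $\log m$ is optimal from dimension three on. Genericity cannot be dropped in dimension four, where a single bilinear term may need $\Omega(\sqrt m)$ cones.

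## 1. Introduction

Branch-and-bound methods for nonconvex quadratically constrained programs rely on convex underestimators of a quadratic form $q(x)=x^TQx$ over a region

$$P=\{x\in\mathbb R^n \mid g_i(x)\ge 0,\ i=1,\dots,m\}.$$

We assume that the $g_i$ are affine and that $P$ is an $n$-dimensional polytope with $m$ facets. The best underestimator is the convex envelope $\operatorname{vex}_P(q)$, whose epigraph we denote by $\operatorname{epi}(P,q)$. A *formulation* is a finite system of linear equations, linear inequalities and second-order cone constraints, with real coefficients and auxiliary variables, whose solution set projects onto $\operatorname{epi}(P,q)$. Let $\kappa(P,q)$ be the least number of cone constraints in a formulation. Cones of every dimension are allowed, although our constructions use only three-dimensional ones.

The envelopes of $xy$ over a rectangle are polyhedral, by the work of McCormick [17] and Al-Khayyal and Falk [1]. Sherali and Alameddine [20] studied other special polygons. Linderoth [14] gave explicit envelopes over the triangles cut from a rectangle by its diagonals and proved that each nonlinear one is described by a single three-dimensional cone. Hijazi [10] treats a box with an ordering constraint. Locatelli [15, 16] computes the envelope over any convex polygon, and Müller, Serrano and Gleixner [18] use his method to generate cuts. Recent algorithms cover nonconvex polygons [8] and piecewise quadratic functions [12]. These algorithms produce piecewise formulae rather than conic formulations.

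Anstreicher and Burer [2] obtain a conic formulation over a polygon from one $3\times3$ semidefinite block per triangle of a triangulation. Dey, Santana and Wang [6] show that the convex hull of a bipartite bilinear constraint over a box is second-order cone representable. The closest result to ours is that of Santana and Dey [19], who prove this for any quadratic equation over any polytope. In particular, $\kappa(P,q)$ is always finite. Their construction is a disjunction over faces, with a separate cone for each curved piece. For $xy$ over a polygon it uses one cone per edge of positive slope, so the number of cones can grow linearly in $m$ already in the plane.

We show that many faces can share a cone without loss of exactness. Linderoth's theorem extends to every convex polygon with just two cones, and two are sometimes necessary. In each fixed dimension $n\ge3$, the worst case for generic $Q$ is $\Theta(\log m)$ cones. For special pairs $(P,q)$ in dimension four, $\Omega(\sqrt m)$ cones are needed. The planar formulation is small and explicit. The general one has large constants and uses additional linear inequalities, whose number depends on the data.

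Section 2 gives the planar formulation. Section 3 proves the logarithmic upper bound, and Section 4 proves the lower bounds. Section 5 lists some open questions.

## 2. Envelopes of Quadratic Functions

### 2.1. Definite Faces

For a nonempty face $F$ of $P$, let $I(F)$ be the set of $i$ such that $g_i$ vanishes on $F$, and let $L_F$ be the linear space parallel to $F$. Call $F$ *definite* if $q$ is positive definite on $L_F$. Vertices are definite, and so are faces of definite faces. Let $X$ be the union of the definite faces. Let $\mathcal Q$ be the set of functions $q+\ell$ with $\ell$ affine, and let $\mathcal F$ consist of the members of $\mathcal Q$ that are positive on $X$. The following reduction is standard; compare [19].

**Lemma 1.** *We have $\operatorname{epi}(P,q)=\operatorname{conv}\{(x,z)\mid x\in X,\ z\ge q(x)\}$. Consequently, a function in $\mathcal Q$ that is nonnegative on $X$ is nonnegative on $P$, and*

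$$\operatorname{epi}(P,q)=\{(x,z)\mid x\in P,\ z+\ell(x)\ge0\ \text{ whenever } q+\ell\in\mathcal F\}.$$

*Proof.* If $x$ is relatively interior to a face that is not definite, then $q$ is concave on a chord of that face through $x$. Thus $(x,q(x))$ lies on or above a segment joining two points of the graph over smaller faces. Induction on the dimension proves the first formula. This convex hull is a compact convex set plus a vertical ray, so it is closed, and the last formula follows by separation. □

### 2.2. Envelopes Over Polygons

Let $P$ be a polygon and $q(x,y)=xy$. The definite faces are the vertices and the edges of finite positive slope. Those edges that bound $P$ from above form one path, and those that bound it from below form another. The division into upper and lower edges also appears in [15]. Let $V_1,V_2$ be the vertex sets of the two paths, either of which may be empty, and let $V_0$ contain the remaining vertices.

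If path $c$ has vertices $v_0,v_1,\dots$ from left to right, define

$$s_c(v_0)=0,\qquad s_c(v_i)=s_c(v_{i-1})+\sqrt{q(v_i-v_{i-1})}.$$

**Theorem 1.** *A point $(x,y,z)$ belongs to the epigraph of the convex envelope of $xy$ over the convex polygon $P$ if and only if there are $\lambda_{cv}\ge0$ $(c=0,1,2,\ v\in V_c)$ and $t_1,t_2\ge0$ such that*

$$\sum_{c,v}\lambda_{cv}=1,\qquad \sum_{c,v}\lambda_{cv}v=(x,y),$$

$$z\ge\sum_{v\in V_0}\lambda_{0v}q(v)+\sum_{c=1}^2\Big[t_c+\sum_{v\in V_c}\lambda_{cv}\big(q(v)-s_c(v)^2\big)\Big],\tag{1}$$

$$\Big(\sum_{v\in V_c}\lambda_{cv}s_c(v)\Big)^2\le t_c\sum_{v\in V_c}\lambda_{cv},\qquad c=1,2.\tag{2}$$

*This formulation has at most $m+2$ multipliers $\lambda_{cv}$ and two three-dimensional cones.*

*Proof.* The constraints (2) are hyperbolic, hence second-order cone constraints. The two paths share at most two vertices, which gives the count.

Fix $c\in\{1,2\}$ with $\mu=\sum_v\lambda_{cv}>0$, and put $p=\sum_v\lambda_{cv}v/\mu$. When $t_c$ takes the least value allowed by (2), expanding the squares shows that the bracket in (1) equals

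$$\mu q(p)+\frac1{2\mu}\sum_{v,v'\in V_c}\lambda_{cv}\lambda_{cv'}\Big(q(v-v')-\big(s_c(v)-s_c(v')\big)^2\Big).\tag{3}$$

Both coordinates increase along the path. Summing over the edges between $v$ and $v'$, the Cauchy–Schwarz inequality gives

$$\big(s_c(v)-s_c(v')\big)^2=\Big(\sum_i\sqrt{\Delta x_i\,\Delta y_i}\Big)^2\le\Big(\sum_i\Delta x_i\Big)\Big(\sum_i\Delta y_i\Big)=q(v-v').$$

So the bracket is at least $\mu q(p)$. If $\mu=0$, the bracket is $t_c\ge0$. Hence $z$ is at least a convex combination of values of $q$ at points of $P$ whose average is $(x,y)$, and every feasible point lies in the epigraph.

Conversely, the last inequality is an equation for adjacent vertices. By (3), every $(p,z)$ with $p$ on an edge of a path and $z\ge q(p)$ is feasible. The same is clear for $p\in V_0$. The feasible set is convex, so Lemma 1 completes the proof. □

*Example 1.* For the triangle $0\le y\le x\le1$, the only path is the diagonal. The multipliers of $(1,1)$ and $(1,0)$ are $y$ and $x-y$. The system reduces to $z\ge y^2/(1+y-x)$, which is the formula in [14].

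The substitution $x\mapsto-x$ gives the concave envelope. Four cones therefore describe the convex hull of the graph of $xy$ over any convex polygon.

## 3. Second-Order Cone Representations Over Polytopes

The number of cones in our general formulation is controlled by the following quantity.

**Definition 1.** *The contact number $D(P,q)$ is the largest $D$ for which there are $f\in\mathcal Q$, definite faces $F_1,\dots,F_D$ and distinct points $x_j\in\operatorname{aff}F_j$ such that $x_j$ minimizes $f$ on $\operatorname{aff}F_j$ and $f(x_j)=0$ for every $j$.*

**Theorem 2.** *Let $D=D(P,q)$.*

*(a) There is a formulation with at most $((n+1)D)^{O(n^2)}\log m$ cones, all three-dimensional.*

*(b) If $Q$ and the $g_i$ have integer coefficients of at most $L$ bits, this formulation can be chosen with at most $m^CL$ linear inequalities, where $C$ depends only on $n$ and $D$.*

*(c) For every $P$, we have $D\le n+1$ for all $Q$ outside the zero set of a nonzero polynomial.*

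*In particular, for fixed $n$, every $P$ and generic $Q$, we have $\kappa(P,q)=O(\log m)$.*

A function in $\mathcal F$ can be close to zero in only a few places on $X$. We assign each cone to many places, in such a way that any few places can be served by different cones. The main difficulty is that many definite faces can meet at one point. It is resolved by a recursive partition of tangent cones.

### 3.1. Factorizations

A function $h(f,x)$ on a product set has *nonnegative rank* at most $N$ if it is a sum of $N$ products $\alpha(f)\beta(x)$ with $\alpha,\beta\ge0$. We consider identities

$$f(x)=h(f,x)+\sum_{c=1}^k\langle U_c(f),V_c(x)\rangle.\tag{4}$$

The next lemma is the factorization theorem of Yannakakis [22] and Gouveia, Parrilo and Thomas [9], in the form we need. We use standard facts about semialgebraic sets and selections from [5].

**Lemma 2.** *(a) Suppose (4) holds on $\mathcal F\times X$, where $h$ has nonnegative rank at most $N$ and $U_c,V_c$ are positive semidefinite $2\times2$ matrices. Then there is a formulation with $k$ three-dimensional cones and $N+m+1$ linear inequalities.*

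*(b) If $\kappa(P,q)=k$, then (4) holds for all $x\in P$ and all $f\in\mathcal Q$ that are nonnegative on $P$, with $h$ of finite nonnegative rank and $U_c,V_c$ in second-order cones. All factors can be chosen semialgebraic.*

*Proof.* (a) Write $h=\sum_i\alpha_i\beta_i$. Introduce variables $\beta_0,\dots,\beta_N\ge0$ and $V_c\succeq0$. Require $x\in P$ and

$$z+\ell(x)=\beta_0+\sum_{i=1}^N\alpha_i(f)\beta_i+\sum_c\langle U_c(f),V_c\rangle\qquad\text{for all } f=q+\ell\in\mathcal F.$$

These equations define an affine space, so finitely many suffice. Each condition $V_c\succeq0$ is a hyperbolic constraint. By Lemma 1, the projection is $\operatorname{epi}(P,q)$.

(b) A formulation requires an affine image $\Lambda(x,z,w)$ to lie in a product of half-lines and $k$ second-order cones. Replace this product by its smallest face containing all feasible images, and restrict the variables to the affine space mapped into the span of that face. Proper faces of a second-order cone are rays or the origin, so the number of cones does not increase. Slater's condition now holds.

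By conic duality, each valid inequality $z+\ell(x)\ge0$ has the form $\alpha_0+\langle U,\Lambda(x,z,w)\rangle\ge0$, with $\alpha_0\ge0$ and $U$ in the dual cone. Evaluate this identity at a feasible lift of $(x,q(x))$. Both the multipliers and the lift can be selected semialgebraically. □

The second tool is the folding device of Ben-Tal and Nemirovski [4], applied here to a square and with the remainder kept.

**Lemma 3.** *Let $R>0$, let $J\ge1$ be an integer, and put $\varepsilon=2^{-J}R$. There is a map $\varphi:[-R,R]\to[-\varepsilon,\varepsilon]$ such that $(u-v)^2-(\varphi(u)-\varphi(v))^2$ has nonnegative rank at most $2J$. Moreover, both functions $4\varepsilon^2\pm(\varphi(u)-\varphi(v))^2$ have nonnegative rank at most four.*

*Proof.* We have

$$(u-v)^2=(|u|-|v|)^2+4u^+v^-+4u^-v^+.$$

Thus replacing $u,v$ by $|u|-R/2$ and $|v|-R/2$ halves their range at a cost of two products. Repeat this $J$ times. For $|u|,|v|\le\varepsilon$, the second assertion follows from

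$$4\varepsilon^2\pm(u-v)^2=(\varepsilon^2\pm u^2)+(\varepsilon^2\pm v^2)+(\varepsilon+u)(\varepsilon\mp v)+(\varepsilon-u)(\varepsilon\pm v).\qquad\square$$

### 3.2. A Partitioning Scheme

We attach a *local model* to each definite face $H$. Let

$$E_H=\{y\mid y^TQd=0\ \text{ for all } d\in L_H\},$$

so that $\mathbb R^n=L_H\oplus E_H$. In this model, $g_i$ stands for the linear part of $g_i$, and only the indices $i\in I(H)$ are used. Put

$$\Pi_H=\{y\in E_H\mid g_i(y)\ge0,\ i\in I(H)\}.$$

This is a pointed cone, and its faces are $F^H=\Pi_H\cap L_F$ for the faces $F\supseteq H$. The form $q$ is positive definite on the span of $F^H$ exactly when $F$ is definite. Let $X_H$ be the union of these definite faces, and let $Y_H=\{y\in X_H\mid q(y)=1\}$, which is compact. Let $\mathcal F_H$ be the set of functions $q+\ell$ on $E_H$, with $\ell$ affine, that are positive on $X_H$.

The original problem is the model $H=\emptyset$. In it all $m$ affine constraints are used, and

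$$E_\emptyset=\mathbb R^n,\quad \Pi_\emptyset=P,\quad F^\emptyset=F,\quad X_\emptyset=Y_\emptyset=X,\quad \mathcal F_\emptyset=\mathcal F.$$

If $G\supsetneq H$ is definite, every $x\in E_H$ has a unique decomposition

$$x=\xi+y,\qquad \xi\in\operatorname{aff}G^H,\quad y\in E_G.\tag{5}$$

**Lemma 4.** *There is $\gamma>0$ such that each model $H$ has a family of at most $(n+1)(m+1)^n$ polytopes $B\subseteq\Pi_H$, called cells, with the properties below. Each cell is labelled by a definite face $G\supsetneq H$. Call $B$ near $f\in\mathcal F_H$ if $f(x)<\gamma$ for some $x\in B\cap X_H$.*

*(i) The cells cover $Y_H$. If $B$ has label $G$ and $x\in B\cap X_H$, then in (5) we have $y\in X_G$ and $r:=\sqrt{q(y)}\le1$.*

*(ii) At most $(n+1)D$ cells are near any one $f\in\mathcal F_H$.*

*(iii) If $B$ has label $G$ and is near $f$, there are $p\in\operatorname{aff}G^H$, $\rho\in(0,1]$ and $f'\in\mathcal F_G$ such that*

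$$f(x)=q(\xi-p)+(r-\rho)^2+r\rho\,f'(y/r)\qquad\text{for all } x\in B\cap X_H.\tag{6}$$

*The last term is read as zero when $r=0$. The points $p$ are bounded independently of $f$.*

*Proof.* There are finitely many models, so it suffices to treat one. If $Y_H$ is empty, no cells are needed. Otherwise fix a box containing $Y_H$.

By compactness, there is $\delta_0\in(0,1]$ with this property: for each $x\in Y_H$, the constraints with $g_i(x)\le\delta_0$, when set to equality, define a face $G^H$ with $G\supsetneq H$. Indeed, any set of constraints that does not define such a face has no common zero on $Y_H$.

By Hoffman's error bound [11], there is $K\ge1$ with the following property. If the equations indexed by a set $I$ define a face $G^H$, then $g_i\le K\max_{i'\in I}g_{i'}$ on $\Pi_H$ for every $i\in I(G)$.

Let $0<\theta<1/K$ be small, and put $\delta_j=\theta^j\delta_0$. For $0\le j\le n$ and each definite $G\supsetneq H$, let $B_{j,G}$ be the set of points of $\Pi_H$ in the box that satisfy

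$$g_i(x)\le K\theta\delta_j\quad(i\in I(G)),\qquad g_i(x)\ge\delta_j\quad(i\notin I(G)).$$

These are the cells. There are at most $(m+1)^n$ faces, which gives the count. Cells with the same $j$ are disjoint, so every point lies in at most $n+1$ cells.

*Proof of (i).* Let $x\in Y_H$. For $j=0,\dots,n+1$, let $G_j^H$ be the face defined by the constraints with $g_i(x)\le\delta_j$. These faces increase with $j$. They lie in the smallest face containing $x$, so they are definite. Two consecutive ones coincide, say $G_j=G_{j+1}=G$. Then $g_i(x)>\delta_j$ for $i\notin I(G)$, and $g_i(x)\le K\delta_{j+1}$ for $i\in I(G)$. Hence $x\in B_{j,G}$.

Now let $x\in B_{j,G}\cap X_H$. All constraints active at $x$ belong to $I(G)$. The smallest face $F^H$ containing $x$ is therefore definite and contains $G^H$, and $y\in F^G\subseteq X_G$. The vector $y$ depends linearly on the numbers $g_i(x)$, $i\in I(G)$. Thus $\|y\|$ and $r$ are $O(\theta\delta_j)$. Here and below in this proof, implied constants depend only on $P$ and $q$. For small $\theta$ we get $r\le1$.

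We record an observation for the other two parts. Suppose $x^0\in X_H$ and $f(x^0)<\gamma$. Let $x^*$ minimize $f$ on the smallest face containing $x^0$. First-order optimality gives $f(x^0)\ge f(x^*)+q(x^0-x^*)$, so

$$0<f(x^*)<\gamma,\qquad \|x^0-x^*\|=O(\sqrt\gamma).\tag{7}$$

If $F^*$ is the smallest face of $\Pi_H$ containing $x^*$, then $F^*$ is definite and

$$f(x)=f(x^*)+q(x-x^*)\qquad\text{on } \operatorname{aff}F^*.\tag{8}$$

*Proof of (ii).* Keep $\theta$ fixed, and suppose (ii) fails for a sequence $\gamma\to0$. After passing to a subsequence, the same $(n+1)D+1$ cells $B_l$ are near the corresponding functions $f$. We may also assume that the faces $F_l^*$ in (8) are constant and that the points $x_l^*$ converge. By (7), their limits $\bar x_l$ lie in $B_l$. At least $D+1$ of these limits are distinct.

By (7) and (8), the restriction of $f$ to $\operatorname{aff}F_l^*$ converges to $q(\cdot-\bar x_l)$. The tuples of restrictions of all functions $q+\ell$ form a finite-dimensional affine space, which is closed. Hence a single function $\bar f=q+\ell$ on $E_H$ has all these limiting restrictions.

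For $H=\emptyset$, this contradicts Definition 1. Otherwise fix $x_0\in H$ and consider

$$x_0+d+y\ \longmapsto\ q(d)+\bar f(y),\qquad d\in L_H,\quad y\in E_H.$$

This function belongs to $\mathcal Q$. It attains the minimum value zero at $x_0+\bar x_l$ on the affine hull of the face of $P$ corresponding to $F_l^*$. This is again a contradiction. So (ii) holds for all small $\gamma$, and we also require $\gamma\le\delta_{n+1}^2$.

*Proof of (iii).* Take $x^0\in B_{j,G}\cap X_H$ with $f(x^0)<\gamma$. By (7), $\|x^0-x^*\|=O(\theta\delta_j)$. For small $\theta$, all constraints outside $I(G)$ are therefore positive at $x^*$, and $F^*\supseteq G^H$.

Decompose $x^*=p+y^*$ as in (5). By (8), the point $p$ minimizes $f$ on $\operatorname{aff}G^H$, and $f(p)=f(x^*)+q(y^*)>0$. Put $\rho=\sqrt{f(p)}$. Both $\rho$ and $\|p-x^0\|$ are $O(\theta\delta_j)$. For small $\theta$, it follows that $\rho\le1$, that $p$ is bounded, and that

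$$g_i(p+\rho\hat y)>0\qquad\text{for all } i\notin I(G),\ \hat y\in Y_G.$$

These requirements on $\theta$ do not depend on $\gamma$. If $\hat y\in F^G$ with $F$ definite, we conclude that $p+\rho\hat y\in F^H\subseteq X_H$. Consequently

$$0<f(p+\rho\hat y)=2\rho^2+\rho\,\nabla f(p)^T\hat y.$$

Define $f'(y)=q(y)+\rho^{-1}\nabla f(p)^Ty+1$ on $E_G$. Then $f'(0)=1$, and $f'(\tau\hat y)>(\tau-1)^2$ for $\tau>0$ and $\hat y\in Y_G$. Thus $f'\in\mathcal F_G$. Finally,

$$f(x)=q(\xi-p)+r^2+\nabla f(p)^Ty+\rho^2,$$

which is (6). □

### 3.3. Sharing the Cones

*Proof of Theorem 2(a).* We construct a factorization (4) in four steps.

*Step 1: a tree of cells.* The root of a tree $\mathcal T$ carries the model $\emptyset$. A node carrying the model $H$ has one child for each cell of that model, and the child carries the model given by the label of the cell. Labels strictly increase, so the depth is at most $n+1$. The number $N$ of nodes satisfies $\log N=O(n^2\log m)$. We write $\pi(\nu)$ for the parent of $\nu$, and we count a node among its own ancestors.

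Each $x\in X$ determines a path from the root, as follows. Start with $x_{\rm root}=x$ and $b_{\rm root}=1$. At a node $\mu$, select a cell containing $x_\mu$ and pass to the corresponding child $\nu$. Apply (5) to $x_\mu$, and put $b_\nu=rb_\mu$. If $r=0$, stop. Otherwise continue with $x_\nu=y/r$.

Each $f\in\mathcal F$ determines a subtree $\mathcal T(f)$. Start with $f_{\rm root}=f$ and $a_{\rm root}=1$. At a node $\mu\in\mathcal T(f)$, include the children $\nu$ whose cells are near $f_\mu$. Apply Lemma 4(iii) to $f_\mu$, and put $f_\nu=f'$ and $a_\nu=\rho a_\mu$. By Lemma 4(ii),

$$|\mathcal T(f)|\le W:=(n+2)\big((n+1)D\big)^{n+1}.$$

The weights $a_\nu(f)$ and $b_\nu(x)$ do not increase with depth.

For each nonroot node $\nu$, fix $q$-orthonormal coordinates on the affine space $\operatorname{aff}G^H$ of its cell. Let $u_\nu(x),v_\nu(f)\in\mathbb R^{n+1}$ list the coordinates of $(\xi,r)$ and $(p,\rho)$, padded with zeros. Let $\omega$ be the last node on the path of $x$ that belongs to $\mathcal T(f)$. Iterating (6) gives

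$$f(x)=\sum_{\nu}a_{\pi(\nu)}b_{\pi(\nu)}\|u_\nu-v_\nu\|^2+a_\omega b_\omega f_\omega(x_\omega).\tag{9}$$

The sum is over the nonroot ancestors of $\omega$. The last term is absent if the path ends at $\omega$.

Partition $\mathcal F$ according to $\mathcal T(f)$. Partition $X$ according to the path of $x$ and the smallest faces containing the points $x_\nu$. This divides $\mathcal F\times X$ into product sets, which we call *blocks*. For fixed $n$ and $D$, their number is polynomial in $m$. Nonnegative ranks can be bounded on each block and then added.

*Step 2: the last term in (9).* Fix a block on which the path continues beyond $\omega$. Let $B$ be the next cell, and let $F^H$ be the smallest face containing $x_\omega$. Since $B$ is not near $f_\omega$, a minimizer $\bar p$ of $f_\omega$ on the polytope $B\cap F^H$ has $f_\omega(\bar p)\ge\gamma$. Write

$$f_\omega(x_\omega)=f_\omega(\bar p)+\nabla f_\omega(\bar p)^T(x_\omega-\bar p)+q(x_\omega-\bar p).\tag{10}$$

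The middle term is an affine function of $x_\omega$ that is nonnegative on $B\cap F^H$. By Farkas' lemma, it has nonnegative rank at most $2m+2n+1$. In $q$-orthonormal coordinates on $\operatorname{aff}F^H$, the last term is a sum of at most $n$ squared differences of bounded numbers.

Let $R$ bound these numbers and the entries of all $u_\nu,v_\nu$. Choose the least $J\ge1$ for which $\varepsilon=2^{-J}R$ satisfies

$$4\varepsilon^2\big(n+(n+1)W\big)\le\gamma.$$

By Lemma 3, $q(x_\omega-\bar p)+4n\varepsilon^2$ has nonnegative rank at most $n(2J+4)$. It follows from (10) that

$$f_\omega(x_\omega)-4(n+1)W\varepsilon^2\tag{11}$$

has nonnegative rank $O(m+nJ)$ on the block.

*Step 3: assigning the cones.* We use a cover-free family, in the sense that goes back to Kautz and Singleton [13]. Logarithmic encodings also reduce the number of binary variables in disjunctive formulations [21]. Put

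$$S=\big\lceil4W^{n+2}(W+n+2)\ln(N+1)\big\rceil.$$

There are sets of nodes $\Gamma_1,\dots,\Gamma_S$ with the following property. For any disjoint sets of nodes $A,A'$ with $|A|\le n+2$ and $|A'|\le W$, some $\Gamma_s$ contains $A$ and avoids $A'$.

To see this, put each node in each set independently with probability $1/W$. One set works for a given pair with probability at least $W^{-(n+2)}/4$. There are at most $(N+1)^{W+n+2}$ pairs, so the union bound applies.

For each nonroot $\nu\in\mathcal T(f)$, choose $s(\nu)$, depending only on $\nu$ and $\mathcal T(f)$, such that

$$\Gamma_{s(\nu)}\cap\mathcal T(f)\ \text{ is the set of ancestors of }\nu.\tag{12}$$

Different nodes of $\mathcal T(f)$ receive different indices.

We use one cone for each triple $(s,d,l)$ with $s\le S$ and $1\le d,l\le n+1$. Suppose the path of $x$ has a node $\nu'$ of depth $d$ whose ancestors all belong to $\Gamma_s$. Then put

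$$V_{s,d,l}(x)=b_{\pi(\nu')}\begin{pmatrix}1\\ \varphi(u_{\nu',l})\end{pmatrix}\begin{pmatrix}1\\ \varphi(u_{\nu',l})\end{pmatrix}^T.$$

For each nonroot $\nu\in\mathcal T(f)$, of depth $d$, put

$$U_{s(\nu),d,l}(f)=a_{\pi(\nu)}\begin{pmatrix}-\varphi(v_{\nu,l})\\ 1\end{pmatrix}\begin{pmatrix}-\varphi(v_{\nu,l})\\ 1\end{pmatrix}^T.$$

All other matrices are zero. When both matrices of a triple are given by these formulae, their inner product is

$$a_{\pi(\nu)}b_{\pi(\nu')}\big(\varphi(u_{\nu',l})-\varphi(v_{\nu,l})\big)^2.\tag{13}$$

*Step 4: the remainder.* Fix a block. We show that $h(f,x)=f(x)-\sum\langle U_{s,d,l}(f),V_{s,d,l}(x)\rangle$ has finite nonnegative rank on it.

The terms (13) with $\nu'=\nu$ occur exactly once for each nonroot ancestor $\nu$ of $\omega$ and each $l$. Subtracting them from the sum in (9) leaves nonnegative rank at most $2J(n+1)^2$, by Lemma 3.

Consider a term with $\nu'\ne\nu$. There are at most $(n+1)W$ of these. The node $\nu'$ lies in $\Gamma_{s(\nu)}$ and has the same depth as $\nu$, so (12) implies $\nu'\notin\mathcal T(f)$. Hence $\omega$ is a proper ancestor of $\nu'$, and the last term in (9) is present. Also $\omega\in\Gamma_{s(\nu)}\cap\mathcal T(f)$, so $\omega$ is a proper ancestor of $\nu$. Therefore

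$$a:=a_{\pi(\nu)}\le a_\omega,\qquad b:=b_{\pi(\nu')}\le b_\omega.$$

Write the term (13) as $ab\Delta^2$. Then

$$4\varepsilon^2a_\omega b_\omega-ab\Delta^2=ab(4\varepsilon^2-\Delta^2)+4\varepsilon^2(a_\omega-a)b_\omega+4\varepsilon^2a(b_\omega-b)$$

has nonnegative rank at most six. Thus each such term can be absorbed by $4\varepsilon^2a_\omega b_\omega$. By (11), the last term in (9) absorbs all of them and leaves finite nonnegative rank.

Lemma 2(a) now gives a formulation with $(n+1)^2S=((n+1)D)^{O(n^2)}\log m$ cones. □

*Proof of Theorem 2(b).* Fix $n$ and $D$. The preceding proof uses $m^{O(1)}J$ linear inequalities, so it suffices to show that $J=O(L)$.

The spaces and projections in Section 3.2 have rational descriptions with $O(L)$ bits. By Cramer's rule, the Hoffman constants and the constants comparing $q$ with the squared Euclidean norm on definite faces lie between $2^{-O(L)}$ and $2^{O(L)}$. We can therefore take $K$, $R$, $1/\delta_0$, $1/\theta$ and the half-widths of the boxes to be powers of two of size $2^{O(L)}$.

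It remains to bound $\gamma$ from below. Fix a model and $(n+1)D+1$ of its cells. The statement that no $f\in\mathcal F_H$ is near all these cells is a first-order formula in $\gamma$. It has a bounded number of real variables, bounded degrees, and integer coefficients of $O(L)$ bits.

Quantifier elimination [3, Theorem 14.16] turns such a formula into a quantifier-free one whose polynomials have bounded degree and $O(L)$-bit coefficients. These two bounds do not depend on the number of input polynomials. The statement holds for all small $\gamma>0$, so by Cauchy's root bound it holds for some $\gamma\ge2^{-O(L)}$. Taking the minimum over all choices of cells gives $J=O(L)$. □

*Proof of Theorem 2(c).* The set of $Q$ with $D\ge n+2$ is semialgebraic. If it is not contained in the zero set of a nonzero polynomial, it has interior points. On a smaller open set we can then fix the faces $F_1,\dots,F_{n+2}$ in Definition 1 and select $f=q+\ell_Q$ as a continuously differentiable function of $Q$. The minimizers $x_j$ are also differentiable in $Q$.

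Differentiate $f(x_j)=0$ in the direction of a symmetric matrix $\dot Q$. Since $\nabla f(x_j)$ is orthogonal to $L_{F_j}$, we obtain

$$x_j^T\dot Qx_j+\dot\ell(x_j)=0,\qquad j=1,\dots,n+2.$$

So every quadratic form agrees with an affine function on these points. The restrictions of affine functions to the points thus form an algebra that contains the constants and separates the points. Such an algebra contains every function on the points and has dimension $n+2$. But the space of affine functions has dimension $n+1$, a contradiction. □

## 4. Lower Bounds on the Number of Cones

The bounds in this section allow cones of any dimension and any finite number of linear constraints. Throughout, we fix a factorization from Lemma 2(b), with $h=\sum_l\alpha_l\beta_l$. As in the work of Fawzi [7], the basic fact is that if two nonzero vectors of a second-order cone are orthogonal, then each determines the ray of the other.

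A *germ* is a segment $x(t)=w+td$, $0\le t\le\delta$, in $P$ with $q(d)>0$. Let $Z$ be the set of cones $c$ for which $V_c(x(t))$ does not tend to zero as $t\downarrow0$. A *tangent family* for the germ consists of functions $f_s\in\mathcal Q$, $0<s\le\delta$, that are nonnegative on $P$ and satisfy

$$f_s(x(t))=q(d)(t-s)^2.$$

**Lemma 5.** *If a germ has a tangent family, then $Z\ne\emptyset$. If all members of the family vanish at the initial point of a second germ, with set $Z'$, then $Z\not\subseteq Z'$.*

*Proof.* For the first assertion, put $Z'=\emptyset$. In either case, suppose that $Z\subseteq Z'$.

Let $c\in Z'$, and let $x'(t)$ be the second germ. Along some sequence $t\downarrow0$, the norms of $V_c(x'(t))$ stay away from zero and the normalized vectors converge to some $V^*$. Since

$$0\le\langle U_c(f_s),V_c(x'(t))\rangle\le f_s(x'(t))\to0,$$

every $U_c(f_s)$ is orthogonal to $V^*$. These vectors therefore lie on one ray. So $\langle U_c(f_s),V_c(x(t))\rangle$ is a product of a nonnegative function of $s$ and a nonnegative function of $t$. We obtain

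$$q(d)(t-s)^2=\sum_l\tilde\alpha_l(s)\tilde\beta_l(t)+\sum_{c\notin Z'}\langle U_c(f_s),V_c(x(t))\rangle,$$

with finitely many nonnegative functions $\tilde\alpha_l,\tilde\beta_l$.

Choose a sequence $t_i\downarrow0$ on which each of these functions is either always zero or never zero. Setting $s=t=t_i$ shows that one factor of each product is always zero. Now take $s=t_1$ and $t=t_i\to0$. The first sum vanishes, and the second tends to zero because $Z\subseteq Z'$. The left side tends to $q(d)t_1^2>0$, a contradiction. □

**Theorem 3.** *The convex envelope of $xy$ over the triangle with vertices $(0,0)$, $(1,2)$, $(2,2)$ requires two cones. Hence the number of cones in Theorem 1 is optimal.*

*Proof.* Consider the germs $(2-t,2-t)$ and $(1-t,2-2t)$, $0\le t\le1/2$, with sets $Z$ and $Z'$. With $\sigma=2-s$, put

$$f_s=(x-\sigma)(y-\sigma)+(\sigma-1)(2-\sigma)(y-x).$$

On the diagonal, $f_s=(x-\sigma)^2$. On the edge $(\tau,2\tau)$, $0\le\tau\le1$, it equals $(1-\tau)(\sigma^2-2\tau)$, which is nonnegative because $\sigma\ge3/2$. By Lemma 1, this is a tangent family for the first germ. It vanishes at $(1,2)$, so $Z\not\subseteq Z'$.

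With $\sigma=1-s$, the functions

$$(x-\sigma)(y-2\sigma)+2(2x-y)=2(x-\sigma)^2+(2x-y)(2-x+\sigma)$$

form a tangent family for the second germ. Thus $Z'\ne\emptyset$, and there are at least two cones. □

**Theorem 4.** *For $n\ge3$ and $M\ge3$, there is an $n$-dimensional polytope $P$ with at most $4M+2n-10$ facets such that $\kappa(P,q)\ge\log_2M$ for a nonempty open set of matrices $Q$. Hence, for each fixed $n\ge3$, the order $\log m$ in Theorem 2 is optimal, even for generic $Q$.*

*Proof.* First let $n=3$, with coordinates $(\xi,\eta)\in\mathbb R\times\mathbb R^2$, and let $q=\xi^2-\|\eta\|^2$. Choose distinct unit vectors $e_1,\dots,e_M\in\mathbb R^2$. For $i<j$, define the affine function

$$\ell_{ij}(e)=\frac{e_i^T(e-e_j)}{e_i^T(e_i-e_j)}.$$

It has $\ell_{ij}(e_i)=1$ and $\ell_{ij}(e_j)=0$. There is $\mu\in(0,1)$ such that $\ell_{ij}(e_l)\le\mu^2$ for all $i<j$ and $l\ne i$.

Put $a_j=\Lambda^j$, with $\Lambda\ge3$ so large that $(1-\mu)(a_j-1)>a_{j-1}$ for $j\ge2$. Let

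$$S_j=[a_j-1,a_j]\times\{Re_j\},\qquad P=\operatorname{conv}\bigcup_jS_j.$$

Take $R$ so large that $q(v-v')<0$ whenever $v$ and $v'$ lie on different segments. Then $X\subseteq\bigcup_jS_j$. The polytope has at most $2M$ vertices, hence at most $4M-4$ facets. Let $Z_j$ be the set of the germ $(a_j-t,Re_j)$, $0\le t\le1$.

For $i<j$ and $s\in[0,1]$, put $\sigma=a_j-s$ and

$$f_s=(\xi-\sigma)^2-\|\eta\|^2+R^2-(\sigma-a_i)^2\ell_{ij}(\eta/R).$$

On $S_j$ this equals $(\xi-\sigma)^2$. On $S_i$ it has a negative derivative in $\xi$ and vanishes at the endpoint $(a_i,Re_i)$. On every other segment, $|\xi-\sigma|>\mu\sigma$, so $f_s$ is positive there. Thus $f_s$ is a tangent family, and Lemma 5 gives $Z_j\not\subseteq Z_i$. The $M$ sets $Z_j$ are distinct, so $2^{\kappa(P,q)}\ge M$.

Now let $q'$ be close to $q$. Choose an affine function $\ell_s$ that agrees with $q'-q$ at $(a_i,Re_i)$ and agrees with it to first order along $S_j$ at $(\sigma,Re_j)$. These three conditions are independent, and $\ell_s$ can be chosen small, uniformly in $s\in[0,1]$. Then $f_s+(q'-q)-\ell_s$ has the required square form on $S_j$ and the required zero on $S_i$. The strict inequalities above persist. Hence the bound holds on a neighborhood of $q$.

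For $n>3$, use $P\times[0,1]^{n-3}$ and any form whose restriction to the first three coordinates lies in this neighborhood. Setting the other coordinates to zero turns a formulation over the product into one over its face $P$. □

The last result shows that some assumption on the contact number is necessary.

**Theorem 5.** *For every $M\ge3$, there is a four-dimensional polytope with $m<2M^2$ facets over which the convex envelope of $x_1x_2$ requires at least $M>\sqrt{m/2}$ cones.*

*Proof.* After a linear change of coordinates, write the bilinear term as $q(\xi,\eta,u,v)=\xi^2-\eta^2$. Let $P$ be the convex hull of the segments

$$S_j=\{(\tau,\,3j,\,j\tau,\,j^2)\mid -1\le\tau\le1\},\qquad j=1,\dots,M.$$

It is four-dimensional with at most $2M$ vertices. By the upper bound theorem, it has at most $M(2M-3)$ facets. The form $q$ is negative on differences of points from distinct segments, so $X\subseteq\bigcup_jS_j$.

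For $\sigma\in\mathbb R^2$, put

$$f_\sigma=\xi^2-\eta^2+9v-2\sigma_1\xi-2\sigma_2u+\sigma_1^2+\tfrac23\sigma_1\sigma_2\eta+\sigma_2^2v.$$

On $S_j$, this equals $(\tau-\tau_j(\sigma))^2$, where $\tau_j(\sigma)=\sigma_1+j\sigma_2$. So $f_\sigma$ is nonnegative on $P$. For $\sigma$ near the origin, let $x_j(\sigma)$ be its zero on $S_j$.

Choose an open disc of such $\sigma$ on which each of the semialgebraic functions

$$\alpha_l(f_\sigma),\quad \beta_l(x_j(\sigma)),\quad U_c(f_\sigma),\quad V_c(x_j(\sigma))$$

is either identically zero or nowhere zero. Fix $j$, and apply (4) to

$$f_\sigma(x_j(\sigma'))=(\tau_j(\sigma)-\tau_j(\sigma'))^2.$$

Every term vanishes when $\sigma=\sigma'$. Hence the terms of $h$ vanish for all $\sigma,\sigma'$ in the disc. So does every cone term for which a factor is zero or the ray of $U_c(f_\sigma)$ is constant.

There is therefore a cone $c(j)$ for which both factors are nonzero and this ray is not constant. By orthogonality, the ray is determined by $V_{c(j)}(x_j(\sigma))$, and hence by $\tau_j(\sigma)$.

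If $c(i)=c(j)$ with $i\ne j$, the ray would be constant along two transverse families of parallel chords of the disc. It would then be locally constant, and so constant on the disc. Thus $c(1),\dots,c(M)$ are distinct. □

## 5. Conclusions and Future Directions

Linderoth's one-cone description of the envelope of $xy$ over special triangles extends to all convex polygons with two cones, and two cannot be reduced to one. In each fixed dimension from three on, the worst-case number of cones for a generic quadratic form has order $\log m$. Without genericity, it can be a power of $m$ in dimension four.

Several questions remain open. We do not know whether $O(\log m)$ cones suffice for every quadratic form in dimension three, or how the best constant in Theorem 2 grows with $n$. We have treated envelopes only, and a corresponding bound for the convex hull of a general quadratic equation over a polytope would be of interest. Finally, Theorem 1 lets a branch-and-bound method restrict each bilinear pair to an arbitrary convex polygon while using at most four cones per pair. We have not tested whether this reduces solution times.
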